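\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\BR}{\operatorname{BR}}
\newcommand{\EoP}{\operatorname{EoP}}
\newcommand{\xa}{\textnormal{a}}
\newcommand{\xd}{\textnormal{d}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ol}{\overline}

\begin{document}

\title{Counteracting Attacker Manipulation with Mixed Policies:\\ A Tight Logarithmic Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
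In a Stackelberg security game, an attacker who imitates a fake type can push a learning defender down to her maximin strategy. Gan et al.\ (2019) proved this and gave a polynomial-time algorithm for the best \emph{deterministic} counter-policy against a \emph{finite, known} set of types. We remove both restrictions. Suppose that the defender's payoffs lie in $[1,H]$. We first show that every deterministic policy may be left with an $O(1/H)$ fraction of the utility available against a truthful attacker. We then construct an efficiently computable mixed policy that secures a $1/(1+2\ln H)$ fraction against every attacker, with no knowledge of the type set. For finite type sets, one linear program achieves this guarantee and is never worse than the optimal deterministic policy. The guarantee is asymptotically tight, including the constant $2$: for large $H$ it is NP-hard to distinguish games in which the best fraction is $1$ from games in which it is at most $(\frac12+\epsilon)/\ln H$. Finally, a logarithmic guarantee requires letting the attacker lie, since incentive compatible mixed policies may secure only $O(1/\sqrt H)$.
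\end{abstract}

\section{Introduction}

Stackelberg security games (SSGs) model a defender who commits to a randomized allocation of resources and an attacker who observes the commitment before choosing a target~\cite{tambe}. A defender who does not know the attacker's payoffs can try to learn her optimal commitment from his responses~\cite{letchford,blum,peng}. The attacker then has a reason to respond as some other type would.

Gan, Guo, Tran-Thanh, An and Wooldridge~\cite{source} showed that this can make learning useless: some optimal lie always leads the defender to a maximin strategy (their Theorem~3). As a remedy, they let the defender commit to a \emph{policy} that maps the learned type to an outcome. The \emph{efficiency of a policy} (EoP) is the worst-case ratio of her utility to the utility she could obtain if she knew the true type. Their algorithmic theorem (Theorem~10) finds an optimal deterministic policy in polynomial time when the possible types are given as a finite list, and this policy is incentive compatible (IC). For infinite or unknown type sets they proposed a randomized heuristic, the quantal response (QR) policy, and evaluated it by experiment. Their results leave open how much efficiency can be guaranteed, and whether the algorithmic theorem extends to randomized policies or to unknown type sets.

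We answer these questions in the same model. Let $H$ bound the ratio of the defender's largest reward to her maximin utility, so that ignoring the attacker's report gives EoP at least $1/H$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The collapse to the maximin utility extends from the credulous defender to \emph{every} deterministic policy, and to the QR policy, under mild conditions on the game (Theorem~\ref{thm:collapse}).
\item Our main result is a mixed policy with EoP at least $1/(1+2\ln H)$ on every type set, whether finite, infinite or unknown (Theorem~\ref{thm:main}). This is an exponential improvement in the dependence on $H$. For a finite type set, we compute in polynomial time a policy that has this guarantee and is at least as efficient as the optimal policy of~\cite{source} on every instance (Theorem~\ref{thm:finite}).
\item The factor $2\ln H$ is asymptotically optimal in two senses. No policy has a better worst-case guarantee, even for a known finite type set. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates the optimal mixed policy within a better factor (Theorem~\ref{thm:hard}).
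\item Unlike in the deterministic case, incentive compatibility is costly. There are games in which every IC mixed policy has EoP $O(1/\sqrt H)$ while ours has EoP above $1/5$ (Theorem~\ref{thm:ic}).
\end{enumerate}

\paragraph{Additional Related Work}
Mixed policies were introduced for general Stackelberg games by Gan et al.~\cite{imitative}, with expected utility under a prior as the objective. They showed that the best IC mixed policy can be computed in polynomial time (see also~\cite{agency}), and that the problem without IC is hard to approximate. Their hard instances use unrestricted payoff matrices, as does the hardness result for the EoP in~\cite{source}. The attacker's problem was studied in SSGs by Nguyen and Xu~\cite{nguyenxu}, and in general games by Birmpas et al.~\cite{birmpas}, who showed that a follower can induce exactly the profiles that give the leader at least her maximin utility. In repeated play, the leader can learn from a follower who discounts the future~\cite{nonmyopic}, but she cannot in general reach her Stackelberg value against a fully strategic one~\cite{knowledge}. We know of no earlier general guarantee for the EoP in SSGs that improves on the order $1/H$.

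Our construction borrows three ideas from economics: the quadratic scoring rule~\cite{brier,savage}, the logarithmic price distributions of robust pricing~\cite{eren,balcan}, and incentive constraints imposed in one direction only~\cite{moore}. Pricing results do not apply directly, because a seller can withhold the good whereas a defender cannot prevent an attack from taking place. The failure of the revelation principle in (iv), and the hardness that comes with it, have counterparts in mechanism design with partial verification~\cite{green,zhang}.

\section{SSG Preliminaries}

We use the model of~\cite{source}. The defender has $m\ge1$ resources and the targets are $T=\{1,\dots,n\}$, with $n>m$. Her strategies are the coverage vectors in $\mathcal C=\{\cc\in[0,1]^n:\sum_i c_i\le m\}$. Her payoffs satisfy $r_i^\xd>p_i^\xd\ge0$. An attacker \emph{type} is a pair $\theta=(\rr^\theta,\pp^\theta)$ with $r_i^\theta>p_i^\theta$ for all $i$. If target $i$ is attacked while it has coverage $x$, the utilities are
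\[
u^\xd(x,i)=x\, r_i^\xd+(1-x)\,p_i^\xd,\qquad u^\xa_\theta(x,i)=(1-x)\,r_i^\theta+x\,p_i^\theta .
\]
Since nothing else affects the utilities, we call the pair $o=(x,i)$ an \emph{outcome}. Let $\BR_\theta(\cc)=\arg\max_i u^\xa_\theta(c_i,i)$. The outcome $(x,i)$ is \emph{$\theta$-feasible} if $c_i=x$ and $i\in\BR_\theta(\cc)$ for some $\cc\in\mathcal C$. A \emph{strong Stackelberg equilibrium} (SSE) on type $\theta$ maximizes $u^\xd$ over the $\theta$-feasible outcomes. We denote the maximum by $\hat u(\theta)$ and call it the \emph{SSE value} of $\theta$.

Let $\ol u=\max_{\cc\in\mathcal C}\min_i u^\xd(c_i,i)$ be the defender's maximin utility and let $\ol r=\max_i r_i^\xd$. Then $0<\ol u\le\hat u(\theta)\le\ol r$ for all $\theta$. Throughout, $H$ is an upper bound on $\ol r/\ol u$. The defender can compute this ratio from her own payoffs, and it is at most $H$ whenever they lie in $[1,H]$.

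A \emph{(mixed) policy} $\pi$ on a type set $\Theta$ maps every report $\beta\in\Theta$ to a lottery $\pi(\beta)$ over $\beta$-feasible outcomes. It is \emph{deterministic} if every lottery is a single outcome. The attacker knows $\pi$ and makes a report. An outcome is then drawn, and he responds as the reported type would. Utilities are extended linearly to lotteries, and to arbitrary nonnegative weightings of outcomes. A policy is \emph{IC} if the truthful report is optimal for every type.

\begin{Definition}[\textbf{EoP}~\cite{source}]
Let $\Theta$ be finite, and let $\beta_\theta\in\arg\max_{\beta\in\Theta}u^\xa_\theta(\pi(\beta))$, with ties broken in the defender's favor. We say that $\theta$ \emph{selects} the report $\beta_\theta$ and the lottery $\pi(\beta_\theta)$. The efficiency of $\pi$ is $\EoP(\pi)=\min_{\theta\in\Theta}u^\xd(\pi(\beta_\theta))/\hat u(\theta)$.
\end{Definition}

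For a type $\theta$, define his minimax utility and his \emph{thresholds} by
\[
v_\theta=\min_{\cc\in\mathcal C}\max_{i\in T}u^\xa_\theta(c_i,i),\qquad
z_i^\theta=\max\Big\{0,\ \frac{r_i^\theta-v_\theta}{r_i^\theta-p_i^\theta}\Big\}.
\]
They can be computed by linear programming. The next lemma restates the familiar relation between SSEs and minimax strategies in SSGs~\cite{kiekintveld,korzhyk}.

\begin{Lemma}\label{lmm:feasible}
For every type $\theta$:
\begin{itemize}
\item[(i)] $\zz^\theta\in\mathcal C$ and $v_\theta<\max_i r_i^\theta$. Moreover, $\sum_i z_i^\theta=m$ or $z_i^\theta=1$ for some $i$.
\item[(ii)] An outcome $o$ is $\theta$-feasible if and only if $u^\xa_\theta(o)\ge v_\theta$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The threshold $z_i^\theta$ is the least coverage that holds the attacker to at most $v_\theta$ on target $i$. Any $\cc$ attaining $v_\theta$ thus satisfies $\cc\ge\zz^\theta$, so $\zz^\theta\in\mathcal C$. Uniform coverage shows that $v_\theta<\max_i r_i^\theta$. If the last assertion failed, we could raise all entries of $\zz^\theta$ slightly within $\mathcal C$ and hold the attacker below $v_\theta$.

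(ii) A best response to any $\cc\in\mathcal C$ yields at least $v_\theta$. Conversely, $u^\xa_\theta(x,i)\ge v_\theta$ implies $x\le z_i^\theta$. Lowering the $i$-th entry of $\zz^\theta$ to $x$ gives a strategy in $\mathcal C$ to which $i$ is a best response.
\end{proof}

In particular, a truthful report yields at least $v_\theta$ under every policy. Also, the $\theta$-feasible outcomes form at most $n$ segments, with endpoints
\[
O_\theta=\{(0,i),\,(z_i^\theta,i)\ :\ r_i^\theta\ge v_\theta\}.
\]
Since utilities are affine in the coverage, weight on any $\theta$-feasible outcome can be moved to $O_\theta$ without changing the utility of the defender or of any type.

\section{Manipulating a Deterministic Defender}

We begin with an example of what randomization can do.

\begin{Example}\label{exp:warmup}
There are ten targets and two resources, and $(r_i^\xd,p_i^\xd)=(1,0)$ for all $i$, so $\ol u=0.2$. The zero-sum type $\theta_0$ has payoffs $(0,-1)$ on every target. For $j=1,\dots,10$, type $\theta_j$ has payoffs $(100,0)$ on target $j$ and $(-1,-2)$ elsewhere, so $\hat u(\theta_j)=1$.

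A deterministic policy must answer $\theta_0$ with some outcome $(x,j)$ with $x\le0.2$. Type $\theta_j$ then accepts no higher coverage on $j$, and the EoP is at most $0.2$. Suppose instead that the defender answers $\theta_0$ with $(0.2,i)$ for a uniformly random $i$. Imitating $\theta_0$ is now worth $0.1\cdot80-0.9\cdot1.2=6.92$ to $\theta_j$. This still exceeds his SSE utility $0$, so she also makes a concession and answers $\theta_j$ with $(0.9,j)$, which is worth $10$ to him. Every type now reports truthfully, and the EoP is $0.9$.
\end{Example}

The policy in the example both randomizes and concedes. The next theorem shows that a policy lacking either feature can be forced down to the maximin utility. Its condition on $\ol u$ holds whenever the maximin strategy is fully mixed, which is the assumption of~\cite[Theorem~4]{source}.

\begin{Theorem}\label{thm:collapse}
Suppose that $m\ge2$ and $\ol u<r_i^\xd$ for all $i$. There is a set of $n+1$ types, each with SSE value $\ol u$ or $\ol r$, on which $\EoP(\pi)\le\ol u/\ol r$ for
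\begin{itemize}
\item[(i)] every deterministic policy $\pi$, and
\item[(ii)] every policy $\pi$ that plays an SSE strategy on the reported type and randomizes only the induced best response, as the QR policy does.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $\theta_0=(-\pp^\xd,-\rr^\xd)$. His best responses minimize the defender's utility, so $\hat u(\theta_0)=\ol u$. Every $\theta_0$-feasible outcome $(x,j)$ therefore satisfies $u^\xd(x,j)\le\ol u$, and hence
\[
1-x\ \ge\ \delta:=\min_i\frac{r_i^\xd-\ol u}{r_i^\xd-p_i^\xd}\ >\ 0 .
\]
Fix $k$ with $r_k^\xd=\ol r$. For $j\in T$, let $\theta_j$ have payoffs $(3n/\delta,0)$ on target $j$, payoffs $(1,0)$ on target $k$ if $k\ne j$, and $(-1,-2)$ elsewhere. The defender can cover both $j$ and $k$ fully, so $(1,k)$ is $\theta_j$-feasible and $\hat u(\theta_j)=\ol r$.

(i) Let $\pi(\theta_0)=(x,j)$. This outcome is worth at least $3n$ to $\theta_j$, more than any outcome on another target. So $\theta_j$ selects an outcome $(x',j)$ with $x'\le x$, and the defender obtains at most $\ol u$.

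(ii) Some target $j$ has probability at least $1/n$ in $\pi(\theta_0)$, so this lottery is worth at least $3-2>0$ to $\theta_j$. In an SSE on $\theta_l$ with $l\ge1$, the attacked target is $l$ or $k$, and it is fully covered because the defender obtains $\ol r$. The attacker's utility is then $0$, so all his best responses are fully covered. Such outcomes are worth at most $0$ to $\theta_j$. Hence $\theta_j$ reports $\theta_0$, and the defender obtains at most $\ol u$.
\end{proof}

The ratio $\ol u/\ol r$ is what the defender secures by playing a maximin strategy regardless of the report. It can be of order $1/H$ for payoffs in $[1,H]$: with $m=2$, three targets, penalties $1$ and rewards $2,2,H$ (where $H\ge2$), we have $\ol u<2$.

\section{Handling Attacker Manipulation with Lotteries}

The defender does not need to prevent every lie. Suppose that each report $\beta$ earns her at least $\xi\,\hat u(\beta)$. Then a lie can violate the guarantee $\xi$ only if it \emph{lowers} the SSE value.

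\begin{Definition}\label{def:safe}
A policy $\pi$ on $\Theta$ is \emph{$\xi$-safe} if
\begin{align}
u^\xd(\pi(\theta))&\ge\xi\,\hat u(\theta) &&\text{for all }\theta\in\Theta,\label{eq:safe1}\\
u^\xa_\theta(\pi(\theta))&\ge u^\xa_\theta(\pi(\beta)) &&\text{for all }\theta,\beta\in\Theta\text{ with }\hat u(\beta)<\hat u(\theta).\label{eq:safe2}
\end{align}
\end{Definition}

Under a $\xi$-safe policy on a finite set, every $\theta$ has an optimal report with SSE value at least $\hat u(\theta)$, so the EoP is at least $\xi$. To construct safe policies, we normalize the attacker's utility to
\[
f_\theta(o)=\frac{u^\xa_\theta(o)-v_\theta}{\max_i r_i^\theta-v_\theta}.
\]
This preserves his preferences over lotteries. By Lemma~\ref{lmm:feasible}, $o$ is $\theta$-feasible exactly when $f_\theta(o)\ge0$. The maximum of $f_\theta$ is $1$. It is attained when a target with the highest reward is left uncovered, and we call such an outcome his \emph{favorite}.

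\paragraph{The Scoring Lottery}
We first need a default lottery that gives no type a reason to lie, and that leaves every type well short of his favorite. We obtain it by applying a quadratic scoring rule to the thresholds.

\begin{Definition}
The \emph{scoring lottery} $\sigma^\beta$ puts probability $z_i^\beta/m$ on the outcome $(z_i^\beta/2,\,i)$ for each $i\in T$. Any remaining probability goes to an outcome $(1,i)$ with $z_i^\beta=1$, which then exists by Lemma~\ref{lmm:feasible}.
\end{Definition}

\begin{Lemma}\label{lmm:scoring}
The lottery $\sigma^\beta$ is supported on $\beta$-feasible outcomes. For all types $\theta$ and $\beta$,
\[
f_\theta(\sigma^\beta)\ \le\ g_\theta:=f_\theta(\sigma^\theta)\ \le\ \tfrac12 .
\]
\end{Lemma}

\begin{proof}
We can write $f_\theta(x,i)=a_i(y_i-x)$, where $a_i>0$ and $z_i^\theta=\max\{0,y_i\}\le1$. Feasibility follows by taking $\theta=\beta$. For every $b\ge0$,
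\[
b\,(y_i-b/2)\ \le\ b\,(z_i^\theta-b/2)\ \le\ (z_i^\theta)^2/2,
\]
with equality throughout if $b=z_i^\theta$. Also $f_\theta(1,i)\le0$, with equality if $z_i^\theta=1$. Taking $b=z_i^\beta$ and summing over $i$ gives
\[
f_\theta(\sigma^\beta)\ \le\ \frac1{2m}\sum_i a_i(z_i^\theta)^2\ =\ f_\theta(\sigma^\theta).
\]
Finally, $a_iz_i^\theta=\max\{0,f_\theta(0,i)\}\le1$ and $\sum_i z_i^\theta\le m$, so this value is at most $\frac12$.
\end{proof}

\paragraph{Trading Probability for Utility}
The scoring lottery may be poor for the defender. We therefore allow the reported type to replace part of it by feasible outcomes of his choice, provided that they earn the defender $\xi\,\hat u(\beta)$. The size of this part is limited by a \emph{budget} $\alpha$ that grows with the reported SSE value. Write $|\nu|$ for the total weight of a weighting $\nu$. For a report $\beta$, let $\nu^\beta$ be an optimal solution of the linear program
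\begin{equation}\label{eq:program}
\max_{\nu:\,O_\beta\to\mathbb R_{\ge0}}\ f_\beta(\nu)-g_\beta|\nu|
\qquad\text{s.t.}\qquad |\nu|\le\alpha(\hat u(\beta)),\quad u^\xd(\nu)\ge\xi\,\hat u(\beta),
\end{equation}
and set
\begin{equation}\label{eq:policy}
\pi(\beta)=\nu^\beta+(1-|\nu^\beta|)\,\sigma^\beta .
\end{equation}

\begin{Lemma}\label{lmm:budget}
Let $\Theta$ be any set of types, let $S$ be the set of their SSE values, and let $\xi>0$. Suppose that $\alpha:S\to[\xi,1]$ satisfies
\begin{equation}\label{eq:budget}
\alpha(s)-\alpha(s')\ \ge\ 2\xi\,(1-s'/s)\qquad\text{for all }s'<s\text{ in }S.
\end{equation}
Then \eqref{eq:policy} defines a $\xi$-safe policy. If the inequalities \eqref{eq:budget} are strict, so are the inequalities \eqref{eq:safe2}.
\end{Lemma}

\begin{proof}
Weight $\xi$ on an SSE outcome of $\beta$ is a feasible solution of Program~\eqref{eq:program}. Since $\alpha\le1$, $\pi(\beta)$ is a lottery over $\beta$-feasible outcomes. It satisfies \eqref{eq:safe1} because $u^\xd\ge0$.

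Now let $s'=\hat u(\beta)<s=\hat u(\theta)$, and let $\hat o$ be an SSE outcome of $\theta$, so that $u^\xd(\hat o)=s$ and $f_\theta(\hat o)\ge0$. Put
\[
\gamma=\xi\,(1-s'/s),\qquad \gamma'=\alpha(s)-\alpha(s')-\gamma\ \ge\ \gamma .
\]
We turn $\nu^\beta$ into a solution $\nu$ of the program for $\theta$ in two steps.

First, move to $\hat o$ the weight of every outcome $o$ that is not $\theta$-feasible. Such an outcome has $f_\theta(o)<0$, and $u^\xd(o)\le s'<s$ since it is $\beta$-feasible. So neither $f_\theta$ nor $u^\xd$ decreases. Second, add weight $\gamma$ on $\hat o$ and weight $\gamma'$ on a favorite outcome of $\theta$.

The result $\nu$ is supported on $\theta$-feasible outcomes, so we may move its weight to $O_\theta$. It satisfies $|\nu|=|\nu^\beta|+\gamma+\gamma'\le\alpha(s)$ and $u^\xd(\nu)\ge\xi s'+\gamma s=\xi s$. By the optimality of $\nu^\theta$,
\begin{align*}
f_\theta(\pi(\theta))&=g_\theta+f_\theta(\nu^\theta)-g_\theta|\nu^\theta|
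\ \ge\ g_\theta+f_\theta(\nu)-g_\theta|\nu|\\
&\ge f_\theta(\nu^\beta)+(1-|\nu^\beta|)\,g_\theta+\gamma'-(\gamma+\gamma')\,g_\theta\\
&\ge f_\theta(\pi(\beta))+(\gamma'-\gamma)/2 .
\end{align*}
The last line uses both inequalities of Lemma~\ref{lmm:scoring}. This proves \eqref{eq:safe2}. If \eqref{eq:budget} is strict, then $\gamma'>\gamma$.
\end{proof}

\section{Computing the Policy}

\subsection{Arbitrary and Unknown Attacker Types}

A logarithmic budget satisfies \eqref{eq:budget} for all types at once, which gives Algorithm~\ref{alg:main}. An attacker who chooses from infinitely many reports may have no optimal one. We therefore prove the guarantee for every report that he likes at least as much as the truth.

\begin{algorithm}[t]
\caption{Compute the lottery $\pi(\beta)$ for a report $\beta$.}
\label{alg:main}
\begin{enumerate}[leftmargin=1.2em,rightmargin=2em]
\item Let $\xi=1/(1+2\ln H)$ and $\alpha(s)=\xi\cdot\big(1+2\ln(s/\ol u)\big)$.
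\item Compute $v_\beta$, $\zz^\beta$, $\hat u(\beta)$ and the scoring lottery $\sigma^\beta$.
\item Solve Program~\eqref{eq:program} to obtain $\nu^\beta$, and return $\pi(\beta)=\nu^\beta+(1-|\nu^\beta|)\,\sigma^\beta$.
\end{enumerate}
\end{algorithm}

\begin{Theorem}\label{thm:main}
Algorithm~\ref{alg:main} needs no information about the attacker other than the report, and runs in polynomial time.\footnote{We count evaluating a logarithm as one operation. To stay within rational arithmetic, replace $\ln y$ by the piecewise linear function that vanishes at $1$ and has slope $1/t$ on $[t,(1+\epsilon)t]$ for $t=1,\,1+\epsilon,\,(1+\epsilon)^2,\dots$. Its slope lies between $1/y$ and $(1+\epsilon)/y$, so the same proof gives $1/(1+2(1+\epsilon)\ln H)$ in time polynomial in the input size and $1/\epsilon$. Theorem~\ref{thm:finite} needs no such adjustment.}
For all types $\theta$ and $\beta$,
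\[
u^\xa_\theta(\pi(\beta))\ge u^\xa_\theta(\pi(\theta))\quad\Longrightarrow\quad u^\xd(\pi(\beta))\ \ge\ \frac{\hat u(\theta)}{1+2\ln H}.
\]
Thus the policy secures a $1/(1+2\ln H)$ fraction of the SSE value on every type set, however the attacker breaks ties between reports.
\end{Theorem}

\begin{proof}
The algorithm solves a constant number of linear programs with $O(n)$ variables and constraints. The function $\alpha$ maps $[\ol u,\ol r]$ into $[\xi,1]$, and $\alpha(s)-\alpha(s')=2\xi\ln(s/s')>2\xi(1-s'/s)$ for $s'<s$. Apply Lemma~\ref{lmm:budget} to the set of all types. Since \eqref{eq:safe2} is strict, a report $\beta$ that is at least as good for $\theta$ as the truth has $\hat u(\beta)\ge\hat u(\theta)$. Then \eqref{eq:safe1} gives $u^\xd(\pi(\beta))\ge\xi\,\hat u(\beta)\ge\xi\,\hat u(\theta)$.
\end{proof}

For example, with $n$ identical targets of reward $1$ and penalty $0$, and $m\ge2$, the guarantee is $1/(1+2\ln(n/m))$. By Theorem~\ref{thm:collapse}, deterministic and QR policies guarantee no more than $m/n$.

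\subsection{Finite Attacker Types}

When the types are listed, we can optimize over all safe policies. This strengthens~\cite[Theorem~10]{source}.

\begin{Theorem}\label{thm:finite}
Let $\Theta$ be finite, let $s_1<\dots<s_k$ be its distinct SSE values, and let $\Delta=\sum_{j=2}^k(1-s_{j-1}/s_j)$. In time polynomial in the input size, one can compute a policy whose EoP is at least each of the following:
\begin{itemize}
\item[(i)] $1/(1+2\Delta)$, which is at least $1/(1+2\ln H)$ and at least $1/(2k-1)$;
\item[(ii)] the efficiency $\min_\theta u^\xd(\pi'(\theta))/\hat u(\theta)$ of any IC mixed policy $\pi'$ under truthful reports;
\item[(iii)] the EoP of any deterministic policy.
\end{itemize}
\end{Theorem}

\begin{proof}
Take as variables $\xi$ and the probabilities that $\pi(\theta)$ assigns to $O_\theta$, for $\theta\in\Theta$. Maximizing $\xi$ subject to \eqref{eq:safe1} and \eqref{eq:safe2} is a linear program of polynomial size, and its solution has EoP at least the optimal $\xi$. It suffices to exhibit a feasible solution for each bound.

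(i) Let $\xi=1/(1+2\Delta)$ and $\alpha(s_j)=\xi\big(1+2\sum_{l=2}^j(1-s_{l-1}/s_l)\big)$. For $i<j$,
\[
1-\frac{s_i}{s_j}=\sum_{l=i+1}^j\frac{s_l-s_{l-1}}{s_j}\le\sum_{l=i+1}^j\Big(1-\frac{s_{l-1}}{s_l}\Big),
\]
so Lemma~\ref{lmm:budget} applies. Moreover, $\Delta\le k-1$ and $\Delta\le\sum_{j=2}^k\ln(s_j/s_{j-1})\le\ln H$.

(ii) An IC policy satisfies \eqref{eq:safe2}.

(iii) Given a deterministic policy, let $\pi'(\theta)$ be the outcome that $\theta$ selects. It is worth at least $v_\theta$ to him, so it is $\theta$-feasible by Lemma~\ref{lmm:feasible}. Thus $\pi'$ is an IC policy whose efficiency under truthful reports is the given EoP, and (ii) applies.
\end{proof}

On the instances of Theorem~\ref{thm:collapse} there are two SSE values. Our policy then has EoP at least $1/3$, while the deterministic optimum can be arbitrarily close to $0$.

\section{Limits of Mixed Policies}

\subsection{Tightness of the Guarantee}

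No policy has EoP above $1$, since no feasible outcome earns more than the largest SSE value in $\Theta$. Theorem~\ref{thm:finite} is therefore also a $(1+2\ln H)$-approximation algorithm for the optimal mixed policy. One construction shows that neither the guarantee nor the approximation factor can be improved asymptotically.

\begin{Theorem}\label{thm:hard}
For every $\epsilon>0$ and every sufficiently large integer $H$, the following problem is NP-hard. Given an SSG with one resource, defender payoffs in $[1,H]$ and a finite type set, distinguish between the cases
\begin{itemize}
\item[(i)] some policy has EoP $1$;
\item[(ii)] every policy has EoP at most $(\frac12+\epsilon)/\ln H$.
\end{itemize}
In particular, games satisfying (ii) exist.
\end{Theorem}

The proof is in Appendix~\ref{app:hard}. It follows the two parts of our policy. Along a first sequence of types, each type can profit from imitating the previous one. This drives the normalized utility that must be conceded up to nearly $\frac12$, the bound of Lemma~\ref{lmm:scoring}. Along a second sequence, the conceded utility must rise by about $\xi$ for each unit increase of $\ln\hat u$. As it cannot exceed $1$, the product $\xi\ln H$ is at most about $\frac12$. The defender can escape both sequences by attracting their types to the lotteries of a few auxiliary types, but only if these lotteries encode a vertex cover.

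\begin{Corollary}
As $H\to\infty$, the infimum of the optimal EoP over SSGs with defender payoffs in $[1,H]$ and finite type sets is $(1+o(1))/(2\ln H)$. Unless $\mathrm P=\mathrm{NP}$, the best factor within which the optimal mixed policy of these games can be approximated in polynomial time is $(2+o(1))\ln H$.
\end{Corollary}

\begin{proof}
Combine Theorems~\ref{thm:finite} and~\ref{thm:hard}, noting that the EoP of a given policy can be evaluated in polynomial time.
\end{proof}

\subsection{The Cost of Incentive Compatibility}

Our policies may reward an attacker for overstating his SSE value. This is unavoidable.

\begin{Theorem}\label{thm:ic}
For every sufficiently large $H$, there is an SSG with one resource, defender payoffs in $[1,H]$ and a finite type set, in which every IC mixed policy has EoP $O(1/\sqrt H)$, while the policy of Theorem~\ref{thm:finite} has EoP greater than $1/5$.
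\end{Theorem}

The proof is in Appendix~\ref{app:ic}. The argument of Theorem~\ref{thm:finite}~(iii) fails for mixed policies because a type may like a lottery on average although some of its outcomes are not feasible for him. He can obtain such a lottery only by reporting another type.

\section{Conclusion}

A deterministic defender can be manipulated down to her maximin utility, whichever policy she chooses. With lotteries she secures a $1/(1+2\ln H)$ fraction of her SSE utility without knowing the possible attacker types, and this is asymptotically the best possible. The exact optimum for small $H$ remains open: the bound of Theorem~\ref{thm:main} exceeds the trivial $1/H$ only when $H$ is above about $3.5$. Like~\cite{source}, we assume that the attacker keeps behaving as the type he reported. It would be interesting to relax this assumption, and to find a substitute for the scoring lottery in games with scheduling constraints.

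\clearpage
\appendix

\section*{\LARGE Appendix}

In both constructions $m=1$, and we specify a type by his \emph{loss} $\ell_\theta=-u^\xa_\theta$. All losses are nonnegative, and they are affine and strictly increasing in the coverage $x$, so they define valid types.

We use the following observation to identify feasible outcomes. Suppose that a coverage vector spends the whole resource on a set of targets, gives loss $s$ on each of them, and gives loss at least $s$ elsewhere. No strategy covers all targets of the set more heavily, so $v_\theta=-s$. By Lemma~\ref{lmm:feasible}, the $\theta$-feasible outcomes are then those with loss at most $s$.

\section{Hardness of Improving the Guarantee}\label{app:hard}

We prove Theorem~\ref{thm:hard} by a reduction from \textsc{Vertex Cover}. An instance is a graph $(V,E)$ and an integer $1\le\kappa\le|V|$, and the question is whether some set of at most $\kappa$ vertices meets every edge. The device of letting $\kappa$ auxiliary types name the vertices of a cover comes from the reduction for general Stackelberg games in~\cite[Appendix~D]{source}.

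\subsection{The Construction}

Fix an integer $K\ge2$ with $\frac1{2K+2}<\epsilon$. Let $N=(K+1)!$ and $n_k=N/(k+1)$ for $0\le k\le K$, so that $N=n_0>\dots>n_K\ge2$. Asymptotic notation refers to $H\to\infty$ with $K$ fixed, and does not depend on the graph. Let
\[
h=\lceil\ln H\rceil,\qquad \omega=h^{-3},\qquad w_j=\frac{h^{5K+3}}{H}\Big(1+\frac1h\Big)^j\quad(0\le j\le J),
\]
where $J$ is the largest integer with $w_J\le\omega$. Since $\ln(\omega/w_0)=\ln H-O(\ln h)$,
\begin{equation}\label{eq:J}
J=(1+o(1))\,h\ln H .
\end{equation}

\paragraph{Targets and types.}
There is a special target $*$, and one target for each vertex. Each edge $e$ has a \emph{gadget}, with a set $D_e$ of $N$ \emph{ordinary} targets, a \emph{main} target $t_e$, and types of levels $K,K-1,\dots,0$, defined in this order.
\begin{itemize}
\item Level $K$ has one type $(A,j)$ for each $A\subseteq D_e$ with $|A|=n_K$ and each $0\le j\le J$.
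\item Level $k<K$ has $M_k$ types for each $A\subseteq D_e$ with $|A|=n_k$. Here $M_k$ is one more than the number of types of the gadget with level above $k$. Each of these types owns a new \emph{private} target, which is said to have level $k$.
\end{itemize}
A gadget has $O(h^2)$ types and targets, so the reduction takes polynomial time.

All defender penalties are $1$. Her reward is $H$ on $*$, $H/h$ on main targets, $h^{5(k+1)}$ on private targets of level $k$, and $2$ on ordinary and vertex targets. For large $H$, every reward except that of $*$ lies in $[2,H/h]$.

A type $\theta$ in the gadget of $e$, with level $k$ and set $A$, has the loss
\[
\ell_\theta(x,i)=\begin{cases}
x & \text{if } i\in A,\\
x/\omega & \text{if $i$ is an endpoint of $e$, or the private target of $\theta$,}\\
 & \text{\quad or a private target of this gadget with level below $k$,}\\
x/w_j & \text{if } i=t_e \text{ and $\theta$ is the level-$K$ type }(A,j),\\
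1/n_k+\omega x & \text{if } i\in D_e\setminus A,\\
1+x & \text{if } i=*,\\
H^2+x & \text{otherwise.}
\end{cases}
\]
We call the targets of the first three cases the \emph{support} of $\theta$, and those of the last case \emph{forbidden} to $\theta$. Give the support targets the weights $1$, $\omega$ and $w_j$, respectively, and let $Z_\theta$ be their total weight. Then
\[
n_k<Z_\theta\le n_k+O(h^2\omega)=n_k+o(1).
\]
Covering the support in proportion to the weights gives loss $1/Z_\theta$ there, and loss at least $1/n_k$ elsewhere. Hence the $\theta$-feasible outcomes are those with loss at most $1/Z_\theta$, and they all lie on the support.

There are $\kappa+1$ further types. The \emph{anchor} has loss $x$ on $*$ and $2+x$ elsewhere, so his feasible outcomes are exactly those on $*$. For $l=1,\dots,\kappa$, the $l$-th \emph{selector} has loss $l\,x$ on $*$, loss $l\,(1+x)$ on vertex targets, and loss $l\,(2+x)$ elsewhere. His feasible outcomes are those on $*$ and the outcomes $(0,v)$ with $v\in V$. The factor $l$ only serves to make the selectors distinct. These $\kappa+1$ types have SSE value $H$, and all gadget types have SSE value at most $H/h$.

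\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{Part (i): a vertex cover gives EoP $1$.}
Let $v_1,\dots,v_\kappa$ cover all edges, with repetitions allowed. Answer the anchor with $(1,*)$. Answer the $l$-th selector with $(1,*)$ with probability $1/h$ and with $(0,v_l)$ otherwise. Answer each gadget type $\theta$ with $(1/Z_\theta,i)$ for some $i$ in his set $A$. All these outcomes are feasible.

A type in the gadget of $e$ loses at least $1/(N+1)$ by reporting the anchor or any gadget type. He loses only $2/h$ by reporting a selector $l$ with $v_l\in e$. For large $H$ he therefore reports a selector, and the defender obtains at least $H/h$, which is at least his SSE value. For the anchor and the selectors, reporting the anchor is optimal, and it earns the defender $H$. So the EoP is $1$.

\paragraph{Part (ii): without a vertex cover the EoP is small.}
Suppose that there is no cover of size at most $\kappa$, and let $\pi$ have EoP $\xi$. We may assume that $\xi\ge1/(2h)$, as otherwise there is nothing to prove. Let $P_\theta$ be the lottery that $\theta$ selects. Comparing it with the truthful report, a gadget type of level $k$ has
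\begin{equation}\label{eq:ir}
\ell_\theta(P_\theta)\le1/Z_\theta<1/n_k\le1/2 .
\end{equation}
So the targets forbidden to $\theta$ have total probability less than $H^{-2}$ in $P_\theta$, and they contribute at most $1$ to $u^\xd(P_\theta)$.

\paragraph{\emph{Claim 1.}}
There is an edge $e$ such that, for every type $\theta$ in its gadget, $P_\theta$ puts no probability on $*$.

\begin{proof}[Proof of Claim 1]
Let $v_l$ be a vertex of largest probability in the lottery of the $l$-th selector. Suppose that a type $\theta$ in the gadget of an edge $e$ selects this lottery. Its outcomes have loss at least $1$ unless they lie on an endpoint of $e$. By \eqref{eq:ir}, some endpoint has probability above $1/4$, and hence so does $v_l$. Thus $v_l$ is not forbidden to $\theta$, which means that $v_l\in e$.

Some edge $e$ contains none of $v_1,\dots,v_\kappa$, so no type in its gadget reports a selector. By \eqref{eq:ir}, none reports the anchor. No other type has a feasible outcome on $*$.
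\end{proof}

From now on we consider only the types in the gadget of this edge $e$.

\paragraph{\emph{Claim 2.}}
For every $k<K$ and every $A\subseteq D_e$ with $|A|=n_k$, some type of level $k$ with set $A$ selects the truthful report.

\begin{proof}[Proof of Claim 2]
Let $\theta$ have level $k$. Coverage $\omega/Z_\theta$ on his private target is feasible, so $\hat u(\theta)\ge h^{5k+2}/(N+1)$. Therefore $u^\xd(P_\theta)\ge h^{5k+1}/(2N+2)$. Apart from this private target and $*$, every target not forbidden to $\theta$ has defender reward at most $2h^{5k}$. For large $H$, the private target thus contributes at least
\[
\frac{h^{5k+1}}{2N+2}-2h^{5k}-1\ \ge\ 1
\]
to $u^\xd(P_\theta)$. Its probability in $P_\theta$ is then at least $1/H$.

This target is forbidden to all other types of level $k$, so no two types of level $k$ select the same report. It belongs only to the supports of $\theta$ and of the gadget's types of higher level, so $\theta$ reports one of these. There are $M_k-1$ types of higher level. Hence one of the $M_k$ types with set $A$ reports truthfully.
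\end{proof}

\paragraph{\emph{Claim 3.}}
For every $0\le k\le K$, there is a set $A\subseteq D_e$ with $|A|=n_k$ such that every type $\theta$ of level $k$ with set $A$ satisfies
\[
n_k\,\ell_\theta(P_\theta)\ \le\ \frac{k+2}{2k+2}+kN\omega .
\]

\begin{proof}[Proof of Claim 3]
For $k=0$ this follows from \eqref{eq:ir}. Suppose that $A$ works for some $k<K$. By Claim~2, some type $\theta$ with set $A$ is truthful, so $P_\theta$ consists of $\theta$-feasible outcomes. Let $\rho=n_{k+1}/n_k=\frac{k+1}{k+2}$, and let $A'$ be a uniformly random subset of $A$ of size $n_{k+1}$.

All types of level $k+1$ with set $A'$ have the same loss $\ell'$ on the support of $\theta$. It equals $\ell_\theta$ there, except on $A\setminus A'$, where it is at most $1/n_{k+1}+\omega$. For every $\theta$-feasible outcome $o$, we obtain
\[
\mathbb E_{A'}[\ell'(o)]\ \le\ \rho\,\ell_\theta(o)+\frac{1-\rho}{n_{k+1}}+\omega .
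\]
If $o$ lies on $A$, this holds because its target belongs to $A'$ with probability $\rho$. Otherwise it holds because $\ell'(o)=\ell_\theta(o)<1/n_{k+1}$. Average over $o$ drawn from $P_\theta$ and multiply by $n_{k+1}=\rho\,n_k$. It follows that some $A'$ satisfies
\[
n_{k+1}\,\ell'(P_\theta)\ \le\ \rho^2\Big(\frac{k+2}{2k+2}+kN\omega\Big)+1-\rho+N\omega\ \le\ \frac{k+3}{2k+4}+(k+1)N\omega .
\]
Every type of level $k+1$ with set $A'$ can report $\theta$, so the lottery he selects has loss at most $\ell'(P_\theta)$.
\end{proof}

To finish, take the set $A$ of Claim~3 for $k=K$. Write $\theta_j$ for the type $(A,j)$, $P_j$ for the lottery he selects, and $\lambda_j=\ell_{\theta_j}(P_j)$. Let $x_j$ be the expectation under $P_j$ of $x\cdot\mathbf 1[i=t_e]$. The losses of $\theta_j$ and $\theta_{j+1}$ differ only on $t_e$, so
\begin{equation}\label{eq:chain}
\lambda_{j+1}\ \le\ \ell_{\theta_{j+1}}(P_j)\ =\ \lambda_j-x_j\Big(\frac1{w_j}-\frac1{w_{j+1}}\Big)\ =\ \lambda_j-\frac1{h+1}\cdot\frac{x_j}{w_j}.
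\end{equation}
The outcome $(w_j/Z_{\theta_j},t_e)$ is $\theta_j$-feasible. Apart from $t_e$ and $*$, the targets not forbidden to $\theta_j$ have defender reward at most $h^{5K}$. With Claim~1, this gives
\[
\xi\cdot\frac Hh\cdot\frac{w_j}{Z_{\theta_j}}\ \le\ \xi\,\hat u(\theta_j)\ \le\ u^\xd(P_j)\ \le\ \frac Hh\,x_j+h^{5K}+1 .
\]
Since $Hw_j\ge h^{5K+3}$ and $\xi\ge1/(2h)$, we have, uniformly in $j$,
\[
\frac{x_j}{w_j}\ \ge\ \frac{\xi}{Z_{\theta_j}}-\frac2{h^2}\ \ge\ (1-o(1))\,\frac{\xi}{n_K}.
\]
Sum \eqref{eq:chain} over $0\le j<J$, and use $\lambda_J\ge0$, \eqref{eq:J} and Claim~3:
\[
(1-o(1))\,\xi\ln H\ \le\ n_K\lambda_0\ \le\ \frac12+\frac1{2K+2}+o(1).
\]
By the choice of $K$, we conclude that $\xi\le(\frac12+\epsilon)/\ln H$ for all sufficiently large $H$. \qed

\section{Incentive Compatible Policies}\label{app:ic}

\subsection{The Construction}

Let $K=\lceil\sqrt H\rceil$, $\delta=1/(16K)$ and $\eta=\delta/H$. The targets are $0,1,\dots,K$. All defender penalties are $1$, and her reward is $H$ on target $0$ and $2$ elsewhere. Let $w_1=1$ and $w_2=\dots=w_K=1/K$, and let $Z_k=w_1+\dots+w_k\in[1,2)$.

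For $1\le k\le K$, a target $j\notin\{1,\dots,k\}$ and $d\in\{\delta,2\delta\}$, put $s=(1-d)/Z_k$. Define the type $\tau(k,j,d)$ by the loss
\[
\ell(x,i)=\begin{cases}
x/w_i & \text{if } 1\le i\le k,\\
s+\eta\,(x-d) & \text{if } i=j,\\
s+\eta\,(1+x) & \text{otherwise.}
\end{cases}
\]
Coverage $s\,w_i$ on each $i\in\{1,\dots,k\}$ and $d$ on $j$ uses the whole resource and gives loss $s$ on these targets. So the feasible outcomes are those with loss at most $s$. Outside $\{1,\dots,k\}$, they are exactly the outcomes $(x,j)$ with $x\le d$. Every outcome outside $\{1,\dots,k\}$, feasible or not, has loss within $2\eta$ of $s$.

The type set consists of $\theta_k=\tau(k,0,\delta)$ for $1\le k\le K$, and $\beta_k=\tau(k,k+1,2\delta)$ for $1\le k<K$.

\subsection{Proof of Theorem~\ref{thm:ic}}

All $\beta_k$ have SSE values in $[1,2]$. For large $H$, all $\theta_k$ have the same SSE value $1+(H-1)\delta\ge H\delta$. Thus $\Delta\le\ln2+1$ in Theorem~\ref{thm:finite}, whose policy has EoP at least $1/(3+2\ln2)>1/5$.

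Now let $\pi$ be an IC policy with EoP $\xi$, and let $\lambda_k$ be the loss of $\theta_k$ from the lottery he selects. Fix $k<K$. Call this lottery $P$, and let $P'=\pi(\beta_k)$. Let $q$ and $q'$ be the probabilities that $P$ and $P'$ put outside $\{1,\dots,k\}$. Let $b$ and $b'$ be the contributions of the targets $1,\dots,k$ to their expected losses. These contributions are the same for $\theta_k$, $\beta_k$ and $\theta_{k+1}$. Finally, let $s=(1-\delta)/Z_k$ and $s'=(1-2\delta)/Z_k$, so that $s-s'\ge\delta/2$.

No type has a feasible outcome on target $0$ with coverage above $\delta$. Hence $\xi H\delta\le u^\xd(P)\le2+qH\delta$, which gives $q\ge\xi-32K/H$. The lottery $P$ is optimal for $\theta_k$, and by IC the lottery $P'$ is optimal for $\beta_k$. Therefore
\[
b+qs\le b'+q's+4\eta\qquad\text{and}\qquad b'+q's'\le b+qs'+4\eta .
\]
Adding these gives $(q-q')(s-s')\le8\eta$. So $q-q'\le16/H$, and
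\begin{equation}\label{eq:q}
q'\ \ge\ \xi-\frac{32K+16}{H}.
\end{equation}

For $H\ge8$ we have $s'+2\eta\le s-2\eta$, so $\ell_{\beta_k}\le\ell_{\theta_k}$ on every outcome. Thus $\ell_{\beta_k}(P')\le\ell_{\beta_k}(P)\le\lambda_k$. Since $P'$ consists of $\beta_k$-feasible outcomes, its probability $q'$ lies on outcomes $(x,k+1)$ with $x\le2\delta$. On these outcomes $\beta_k$ loses at least $s'-2\eta\ge3/8$, whereas $\theta_{k+1}$ loses at most $2\delta K=1/8$. As $\theta_{k+1}$ can report $\beta_k$,
\[
\lambda_{k+1}\ \le\ \ell_{\theta_{k+1}}(P')\ \le\ \ell_{\beta_k}(P')-q'/4\ \le\ \lambda_k-q'/4 .
\]
We have $\lambda_1\le1$ and $\lambda_K\ge0$. Summing over $k<K$ and using \eqref{eq:q} yields
\[
\xi\ \le\ \frac4{K-1}+\frac{32K+16}{H}\ =\ O(1/\sqrt H).
\]
This completes the proof. \qed

\end{document}
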